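# Optimal Quantum PAC Learning: Pay for each mistake according to its rarity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the query complexity of quantum PAC learning when the learner may run both the circuit that prepares quantum examples and its inverse. For every class of VC-dimension $d$ with at least three members, it is $\Theta\big((d+\log(1/\delta))/\sqrt{\epsilon}\big)$. This settles an open problem of Salmon, Strelchuk and Gur, whose upper bound was larger by a factor $\log^9(1/\epsilon)$ and whose lower bound had no term in $\delta$.

The proof goes through a classical model in which a counterexample costs more when it is rarer. We combine Głuch and Urbanke's idea of requesting counterexamples to a partially flipped majority vote with a recursion that needs few expensive requests. We also show that the same number of queries, up to a factor depending on $\kappa$, achieves error $(1+\kappa)\mathrm{OPT}+\epsilon$ under arbitrary label noise. Proper quantum learners, in contrast, can require $\Omega(d/\epsilon)$ queries.

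## 1 Introduction

The cost of PAC learning depends on three quantities: the VC-dimension $d$, the target error $\epsilon$ and the failure probability $\delta$. With classical examples the dependence is known exactly, and it is $\Theta((d+\log(1/\delta))/\epsilon)$ (Blumer et al., 1989; Ehrenfeucht et al., 1989; Hanneke, 2016). The factor $1/\epsilon$ can be read as the time spent waiting for a mistake of an almost correct classifier. A quantum computer that can run the source of examples forwards and backwards finds such a mistake in $O(1/\sqrt\epsilon)$ steps.

Salmon, Strelchuk and Gur (2024) turned this into a learner for every VC class. They proved that the query complexity lies between
$$\Omega\Big(\frac{d}{\sqrt\epsilon}\Big)\qquad\text{and}\qquad O\Big(\frac{d+\log(1/\delta)}{\sqrt\epsilon}\,\log^9(1/\epsilon)\Big).$$
Their first open problem is to remove the logarithmic factors and prove a matching lower bound. The same two bounds appear as the state of the art in Isogai, Yoshida and Murao (2026, Table 1). We solve this problem. The upper bound has three ingredients.

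First: Głuch and Urbanke (2021) showed how to learn from random counterexamples alone. Their learner maintains a majority vote and asks for its mistakes. It also flips the vote on a region of given confidence and asks again. This exposes points that are classified correctly now but might be lost later. We use the same device.

Second: We charge different prices for different counterexamples. Salmon et al. spend $O(1/\sqrt\epsilon)$ queries on each one, and they note that this route to an optimal bound would need a number of counterexamples independent of $\epsilon$. We charge $1/\sqrt\mu$ for a request made at risk level $\mu$. The number of requests may then grow with $1/\epsilon$, provided that most are cheap.

Third: We build the vote recursively from three smaller votes and control its distribution of margins at all scales at once. The risk that we tolerate grows doubly exponentially with the depth of the recursion, while the number of calls grows only exponentially. The prices therefore form a convergent series.

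Together these give a general principle. If mistakes of probability $\mu$ can be found at price $\mu^{-a}$ for a fixed $a\in(0,1]$, then every VC class can be learned at total price $O((d+\log(1/\delta))\,\epsilon^{-a})$. Quantum learning is the case $a=1/2$.

The result has two limitations. We count queries, so the running time depends on how hard it is to find a consistent hypothesis. The absolute constant in our upper bound is also large.

## 2 Models of learning and access

**Notation.** Logarithms are binary and $[n]=\{1,\dots,n\}$. As in Salmon et al. (2024), the feature space $X$ is finite; no bound depends on its size. We set $Z=X\times\{-1,+1\}$ and identify $W\subseteq X$ with $W\times\{-1,+1\}\subseteq Z$. A classifier is a function $f:X\to\{-1,+1\}$. The classifier $f\oplus W$ equals $-f$ on $W$ and $f$ elsewhere.

The learner knows a class $\mathcal H$ of classifiers of VC-dimension $d\ge1$. Examples come from an unknown distribution $\mathcal D$ on $Z$. We write
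$$\mathrm{Err}(f)=\{(x,y):f(x)\ne y\},\qquad R(f)=\mathcal D(\mathrm{Err}(f)),\qquad \mathrm{OPT}=\min_{h\in\mathcal H}R(h).$$
The distribution is *realizable* if $\mathrm{OPT}=0$. The routine $\mathrm{FindConsistent}(S,\mathcal H)$ returns an arbitrary member of $\mathcal H$ that makes no mistake on $S$. We abbreviate
$$L=d+\log(1/\delta).$$

**State-Preparation Oracle.** This is a unitary $Q$ such that, for a known state $|0\rangle$,
$$Q|0\rangle=\sum_{z\in Z}\sqrt{\mathcal D(z)}\,|z\rangle .$$
A *query* is an application of $Q$ or $Q^{-1}$.

**Quantum PAC-learning.** An algorithm *$(\epsilon,\delta)$-learns* $\mathcal H$ if, for every realizable $\mathcal D$ and every oracle $Q$ for $\mathcal D$, it outputs a classifier of risk at most $\epsilon$ with probability at least $1-\delta$. Its complexity is its worst-case number of queries. It is *proper* if its output always belongs to $\mathcal H$.

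The next oracle is classical. It is a variant of the imperfect equivalence query of Salmon et al. in which the learner chooses the risk level and pays accordingly.

**Definition 1 (Priced Equivalence Query Oracle).** Let $a\in(0,1]$. For a classifier $f$ and $\mu\in(0,1]$, a call $\mathrm{EQ}(f,\mu)$ has price $\mu^{-a}$. It returns a fresh draw from a distribution $P_{f,\mu}$ whose support is contained in that of $\mathcal D$. If $R(f)\le\mu$, then
$$P_{f,\mu}(z)\ \ge\ \frac{\mathcal D(z)}{25\mu}\qquad\text{for all }z\in\mathrm{Err}(f).$$

Amplitude amplification (Brassard et al., 2002) implements this oracle with $a=1/2$. To see this, take $A=\mathrm{Err}(f)$ in the following lemma.

**Lemma 1.** *For every known $A\subseteq Z$ and $\mu\in(0,1]$, at most $\mu^{-1/2}$ queries suffice to draw from a distribution $P_{A,\mu}$ with the following properties.*

1. *$P_{A,\mu}(z)\le\mathcal D(z)/\mu$ for all $z\in Z$.*
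2. *If $\mathcal D(A)\le\mu$, there is a number $w\ge1/(25\mu)$ such that $P_{A,\mu}(z)=w\,\mathcal D(z)$ for all $z\in A$.*

## 3 Main result

All proofs are in the appendix.

**Theorem 1.** *For every class $\mathcal H$ of VC-dimension $d$ and all $\epsilon,\delta\in(0,1)$, there is a quantum algorithm that $(\epsilon,\delta)$-learns $\mathcal H$ with*
$$O\left(\frac{d+\log(1/\delta)}{\sqrt\epsilon}\right)$$
*queries. It outputs the majority of $O(\log^4(2/\epsilon))$ members of $\mathcal H$, each obtained by one call to* FindConsistent.

*Conversely, there are absolute constants $\epsilon_0,\delta_0>0$ such that, if $|\mathcal H|\ge3$, $\epsilon\le\epsilon_0$ and $\delta\le\delta_0$, every algorithm that $(\epsilon,\delta)$-learns $\mathcal H$ makes $\Omega((d+\log(1/\delta))/\sqrt\epsilon)$ queries.*

The term $d/\sqrt\epsilon$ of the lower bound is due to Salmon et al. We prove the upper bound and the term in $\delta$.

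In general the speedup requires an output outside $\mathcal H$.

**Theorem 2.** *For every $d\ge1$ and $\epsilon\in(0,1/10]$ there is a class of VC-dimension $d$ for which every proper $(\epsilon,1/10)$-learner makes at least $d/(400\epsilon)$ queries.*

On the other hand, it does not require realizability.

**Theorem 3.** *For every class $\mathcal H$ of VC-dimension $d$ and all $\kappa,\epsilon,\delta\in(0,1)$, there is a quantum algorithm making $O_\kappa((d+\log(1/\delta))/\sqrt\epsilon)$ queries that, for every distribution $\mathcal D$ on $Z$, outputs with probability at least $1-\delta$ a classifier of risk at most $(1+\kappa)\mathrm{OPT}+\epsilon$.*

## 4 Discussion

Earlier work explains why this access model is the one to study. Quantum examples were introduced by Bshouty and Jackson (1998). Arunachalam and de Wolf (2018) proved that, in distribution-free learning, copies of the state $Q|0\rangle$ save at most a constant factor over classical examples. Isogai et al. (2026) extended this to learners that may apply $Q$ but not $Q^{-1}$, in the worst case over the dimension of the oracle. With both $Q$ and $Q^{-1}$, Salmon et al. (2024) obtained a generic speedup by simulating the learner of Głuch and Urbanke (2021). That learner uses $O(L\log^9(1/\epsilon))$ counterexamples, which is where the ninth power comes from.

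Classically, the superfluous logarithm was removed by voting. Simon (2015) and Hanneke (2016) exploit the fact that a hypothesis trained on fresh data is accurate on the error region of another hypothesis. Hanneke arranges this in a ternary recursion, a shape that goes back to Schapire (1990). Larsen and Ritzert (2022) analyze such recursions for voting classifiers through their margins. Our recursion descends from these constructions. Accounting for the cost of rare examples is likewise familiar from boosting by filtering (Freund, 1995). The new elements here are the invariant over all margin levels (Lemma 4) and the schedule that makes the prices summable (Lemma 5).

**Why not speed up an optimal classical learner?** Hanneke's learner trains individual hypotheses on $\Theta(d/\epsilon)$ ordinary examples. Amplitude amplification does not produce ordinary examples any faster. It helps only when we can name a small region to sample from, and these regions must themselves be learned at lower cost.

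**What the results say.** The optimal quantum complexity is the optimal classical one multiplied by $\sqrt\epsilon$. No further saving in $d$ or $\delta$ is possible.

Properness behaves differently in the two settings. Classically it costs at most a factor $O(\log(1/\epsilon))$. Arunachalam et al. (2020) studied the quantum question using classes defined by a missing element. Nayak and Sinha (2024) padded such a class to obtain a logarithmic separation for copies of quantum examples. Theorem 2 also uses a padded missing-element class, and it shows that the separation becomes polynomial when $Q$ and $Q^{-1}$ are available. Its proof uses the adversary method of Ambainis (2002) and is close to the surjectivity lower bound of Beame and Machmouchi (2012).

## 5 The Exact Quadratic Speedup

The upper bound of Theorem 1 follows from a classical result about priced queries. We explain the idea before giving the parameters.

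Suppose that we can build a list of hypotheses whose vote is fairly accurate. Build three such lists, one after another, and merge them. Consider a point where a fraction $\theta$ of the merged list is wrong. Then either one list has a wrong fraction of at least $2\theta$ there, or two lists have a wrong fraction of at least $\theta/2$.

The first event is rare if the smaller lists have rapidly decaying tails. We make the second event rare by training. Once a list is complete, we sample the region where a fraction $\theta/2$ of it is wrong, and all later hypotheses must agree with this sample. The vote may well be correct on most of this region, so we reach it by flipping.

Doing this for every dyadic $\theta$ gives a tail bound of the same form for the merged list, so the construction can be iterated. Small values of $\theta$ and deep levels of the recursion correspond to large risk levels, where requests are cheap.

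### 5.1 The Algorithm

**Definition 2 (Votes and levels).** Let $F$ be a list of classifiers of odd length, with repetitions allowed. Its pointwise majority is $\mathrm{Maj}(F)$. Let $e_F(x,y)$ be the fraction of members $h$ of $F$ with $h(x)\neq y$. For $\theta>0$ define
$$B_\theta(F)=\{z\in Z:e_F(z)\ge\theta\},\qquad C_\theta(F)=\{x\in X:\ e_F(x,-1)\ge\theta\text{ and }e_F(x,+1)\ge\theta\}.$$

**Observation 1.** *For $0<\theta\le1/2$,*
$$B_\theta(F)=\mathrm{Err}(\mathrm{Maj}(F))\ \cup\ \mathrm{Err}\big(\mathrm{Maj}(F)\oplus C_\theta(F)\big).$$

Indeed, if $x\in C_\theta(F)$, both sides contain $(x,-1)$ and $(x,+1)$. Otherwise the minority label has less than a fraction $\theta$ of the votes, and both sides contain $(x,y)$ exactly when $y$ is the minority label.

**Definition 3 (Schedule).** Fix $\lambda\in(1,2]$ such that $\sigma:=1-(1-a)\lambda^2>0$. For $a=1/2$ take $\lambda=4/3$. For integers $n,j,k\ge0$ put
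$$K_n=2^{\lambda^n},\qquad \tau(j,k)=\frac{\epsilon}{16}\,4^kK_{j+k}.$$
Let $J$ be the least integer with $K_J\ge16/\epsilon$. A pair $(j,k)$ is *active* if $\tau(j,k)<1$, which forces $j+k<J$. The parameters of an active pair are
$$\mu=\min\{1,\tau(j+1,k+1)\},\qquad \gamma=\frac{\tau(j,k)}{24\cdot2^k},\qquad \rho=\frac{\gamma}{50\mu},\qquad \beta=\frac{\delta}{10\cdot6^{j+k}},$$
$$m=\left\lceil\frac{64C}{\rho}\Big(d\log\frac1\rho+\log\frac1\beta\Big)\right\rceil,$$
where $C$ is the absolute constant of Lemma 7. Since $\gamma\le\tau(j,k)\le\mu$, we have $\rho\le1/50$.

Here $j$ is the depth of the recursion and $2^{-k}$ is a margin level. The number $\tau(j,k)$ is the mass that we allow that level to have.

> **Algorithm 1: PricedLearner**
>
> **Input:** $\mathcal H$, $\epsilon$, $\delta$ and a priced oracle $\mathrm{EQ}$.
>
> Set $S:=\emptyset$. This sample is shared by all recursive calls and only grows.
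>
> **Return** $\mathrm{Maj}(\mathrm{Build}(0))$.
>
> **Procedure** $\mathrm{Build}(j)$:
>
> 1. If $j=J$, return the one-element list $(\mathrm{FindConsistent}(S,\mathcal H))$.
> 2. For $s=1,2,3$ in turn:
>    - Set $F_s:=\mathrm{Build}(j+1)$.
>    - If $s\le2$, then for every $k$ with $(j,k)$ active, using the parameters of $(j,k)$:
>      - add to $S$ a batch of $m$ answers of $\mathrm{EQ}(\mathrm{Maj}(F_s),\mu)$;
>      - add to $S$ a batch of $m$ answers of $\mathrm{EQ}(\mathrm{Maj}(F_s)\oplus C_{2^{-k-1}}(F_s),\mu)$.
> 3. Return the concatenation of $F_1,F_2,F_3$.

### 5.2 Proof of correctness

Consider a batch with parameter $\rho$, drawn from a distribution $P$. A hypothesis *fits* the batch if it errs on at most a fraction $\rho/2$ of it. In particular, a consistent hypothesis fits. The batch is *good* if the following hold for every $h\in\mathcal H$:

- (G1) if $h$ fits the batch, then $P(\mathrm{Err}(h))\le\rho$;
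- (G2) if $P(\mathrm{Err}(h))\le\rho/4$, then $h$ fits the batch.

Property (G2) is needed only in Section 6.

**Lemma 2.** *With probability at least $1-\delta$, all batches are good.*

**Lemma 3.** *Consider the two batches drawn for a list $F_s$ and an active pair $(j,k)$, and let $B=B_{2^{-k-1}}(F_s)$. If both batches are good and $\mathcal D(B)\le\mu$, then every $h\in\mathcal H$ that fits both satisfies*
$$\mathcal D(B\cap\mathrm{Err}(h))\le\gamma .$$

This guarantee holds uniformly over $\mathcal H$. Two batches thus protect a region for the rest of the execution, however later hypotheses are chosen. We can therefore pay for an expensive batch once and reuse it in many cheap calls.

The next lemma is the invariant of the recursion.

**Lemma 4.** *Suppose that all batches are good and that every hypothesis fits all batches drawn before it was chosen. Then every list $F$ returned by a call $\mathrm{Build}(j)$ satisfies*
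$$\mathcal D(B_{2^{-k}}(F))\le\tau(j,k)\qquad\text{for all integers }k\ge0 .$$

It remains to add up the prices.

**Lemma 5.** *In every execution, the total price is*
$$O(L\epsilon^{-a})\cdot\sum_{n\ge0}(n+1)\,12^n\,2^{-\sigma\lambda^n}.$$

The series converges, and it does not involve $d$, $\epsilon$ or $\delta$. Combining the lemmas gives our general result.

**Theorem 4.** *Let $a\in(0,1]$ and $\epsilon,\delta\in(0,1)$. For every class of VC-dimension $d$ and every realizable distribution, PricedLearner outputs a classifier of risk at most $\epsilon$ with probability at least $1-\delta$. Its total price is $O_a\big((d+\log(1/\delta))\,\epsilon^{-a}\big)$.*

**Note.** Classical examples implement the oracle with $a=1$. Draw $r=\lfloor1/\mu\rfloor$ examples and return the first mistake of $f$, or the last example if there is none. If $R(f)\le\mu$, each mistake $z$ is returned with probability at least $\mathcal D(z)\sum_{i<r}(1-i\mu)\ge\mathcal D(z)/(4\mu)$. So the same algorithm also recovers Hanneke's classical bound.

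## 6 PricedLearner under Noise

Lemma 4 does not use realizability, and it needs only hypotheses that fit the batches. This gives a noise-tolerant subroutine.

For a nonempty $\mathcal G\subseteq\mathcal H$, let $\mathrm{Robust}(\mathcal G,\epsilon,\delta)$ be Algorithm 1 with the oracle of Lemma 1 and two changes. In place of FindConsistent, it chooses a member of $\mathcal G$ that fits all batches drawn so far, or any member of $\mathcal G$ if none does. It also returns the whole list $\mathrm{Build}(0)$. Put $M=40000$.

**Lemma 6.** *$\mathrm{Robust}(\mathcal G,\epsilon,\delta)$ always makes $O(L/\sqrt\epsilon)$ queries and returns a list $F$ of members of $\mathcal G$. If some member of $\mathcal G$ has risk at most $\epsilon/M$, then with probability at least $1-\delta$,*
$$\mathcal D(B_{2^{-k}}(F))\le\tau(0,k)\qquad\text{for all }k\ge0,$$
*and in particular $R(\mathrm{Maj}(F))\le\epsilon$.*

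This yields a classifier $f$ within a large constant factor of the optimum. To reduce the factor to $1+\kappa$, we find a small region $W$ that contains almost all the mistakes of $f$ that an optimal hypothesis avoids.

We construct $W$ in rounds. In each round we keep only the hypotheses that correct many of the still uncovered mistakes of $f$, and we run Robust on this subclass. We then add to $W$ the points where a noticeable fraction of the list disagrees with $f$. The added region covers many mistakes because every member of the list corrects many. It is small, as long as the subclass contains an optimal hypothesis, because Lemma 6 controls every margin level. After a constant number of rounds we minimize the empirical risk inside $W$ and keep $f$ outside. The appendix turns this outline into a proof of Theorem 3.

## 7 Conclusions and Open Problems

We have shown that quantum PAC learning with a state-preparation circuit and its inverse has query complexity $\Theta((d+\log(1/\delta))/\sqrt\epsilon)$. The only quantum step of the optimal learner is amplitude amplification. The rest is a classical procedure that decides which counterexamples to request and at what price.

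Three questions remain.

1. The worst-case complexity of proper learning, at constant confidence, lies between our $\Omega(d/\epsilon)$ and the classical $O(d\log(1/\epsilon)/\epsilon)$. Which is correct?
2. Our vote has $O(\log^4(2/\epsilon))$ members. Can an absolute constant number of voters achieve the optimal query complexity?
3. What is the best dependence on $\kappa$ in Theorem 3 for each value of $d$?

## A Proofs

We use the following uniform convergence bound.

**Lemma 7 (Li, Long and Srinivasan, 2001).** *There is an absolute constant $C$ with the following property. Let $\mathcal E$ be a family of subsets of $Z$ of VC-dimension at most $d$, let $P$ be a distribution on $Z$, and let $\alpha,\nu,\beta\in(0,1/2]$. Let $\hat P$ be the empirical distribution of at least $\frac{C}{\alpha^2\nu}\big(d\log\frac1\nu+\log\frac1\beta\big)$ independent draws from $P$. Then, with probability at least $1-\beta$,*
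$$|\hat P(E)-P(E)|\le\alpha\,\big(\hat P(E)+P(E)+\nu\big)\qquad\text{for all }E\in\mathcal E .$$

Taking $\nu=1/2$ shows that $O((d+\log(1/\beta))/\xi^2)$ draws give uniform additive accuracy $\xi$. For a fixed $A\subseteq Z$, the families $\{A\cap\mathrm{Err}(h)\}_{h\in\mathcal H}$ and $\{A\setminus\mathrm{Err}(h)\}_{h\in\mathcal H}$ have VC-dimension at most $d$.

**Proof of Lemma 1.** Write $\mathcal D(A)=\sin^2\varphi$ with $\varphi\in[0,\pi/2]$. Then
$$Q|0\rangle=\sin\varphi\,|\psi_1\rangle+\cos\varphi\,|\psi_0\rangle,$$
where $|\psi_1\rangle$ and $|\psi_0\rangle$ are the normalized components on $A$ and on its complement. Let $\ell$ be the largest odd integer with $\ell\le\mu^{-1/2}$, so that $\ell\ge\mu^{-1/2}/3$.

The reflection about $Q|0\rangle$ costs two queries, and the sign flip on $A$ costs none. Prepare $Q|0\rangle$ and apply $(\ell-1)/2$ Grover iterations. This uses $\ell$ queries and produces $\sin(\ell\varphi)|\psi_1\rangle+\cos(\ell\varphi)|\psi_0\rangle$. A measurement returns $z$ with probability $w\mathcal D(z)$ if $z\in A$ and $w'\mathcal D(z)$ otherwise, where
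$$w=\frac{\sin^2(\ell\varphi)}{\sin^2\varphi},\qquad w'=\frac{\cos^2(\ell\varphi)}{\cos^2\varphi}=\frac{\sin^2(\ell(\pi/2-\varphi))}{\sin^2(\pi/2-\varphi)} .$$
The last equality holds because $\ell$ is odd. At the endpoints the ratios are defined by continuity.

Since $|\sin(\ell t)|\le\ell|\sin t|$, both ratios are at most $\ell^2\le1/\mu$. This is property 1. If $\mathcal D(A)\le\mu$, then $\ell\varphi\le\ell\cdot\frac\pi2\sin\varphi\le\frac\pi2$. Hence $\sin(\ell\varphi)\ge\frac2\pi\ell\sin\varphi$, and $w\ge\frac{4}{9\pi^2\mu}\ge\frac1{25\mu}$. ∎

**Proof of Lemma 2.** Condition on everything that happens before a given batch. The batch then consists of independent draws from a fixed distribution $P$. Apply Lemma 7 with $\alpha=1/8$ and $\nu=\rho$. With probability at least $1-\beta$, for every $h\in\mathcal H$ the numbers $p=P(\mathrm{Err}(h))$ and $\hat p=\hat P(\mathrm{Err}(h))$ satisfy
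$$p\le\frac{9\hat p+\rho}{7},\qquad \hat p\le\frac{9p+\rho}{7}.$$
These inequalities imply (G1) and (G2), respectively.

There are $3^j$ calls to $\mathrm{Build}(j)$, and so $4\cdot3^j$ batches for each active pair $(j,k)$. The probability that some batch is not good is therefore at most
$$\sum_{j,k\ge0}4\cdot3^j\cdot\frac{\delta}{10\cdot6^{j+k}}=\frac{4\delta}{10}\cdot2\cdot\frac65<\delta .\qquad∎$$

**Proof of Lemma 3.** Let $f$ be either of the two queried classifiers. By Observation 1, $\mathrm{Err}(f)\subseteq B$, so $R(f)\le\mu$. Definition 1 and (G1) give
$$\mathcal D(\mathrm{Err}(f)\cap\mathrm{Err}(h))\le25\mu\,P_{f,\mu}(\mathrm{Err}(h))\le25\mu\rho=\gamma/2 .$$
The two error sets cover $B$, again by Observation 1. Adding the two bounds proves the claim. ∎

**Proof of Lemma 4.** We use downward induction on $j$. If $(j,k)$ is not active, then $\tau(j,k)\ge1$ and there is nothing to prove. This covers $j=J$.

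Let $(j,k)$ be active and put $\theta=2^{-k}$. The lists $F_1,F_2,F_3$ have equal length, so $e_F=(e_{F_1}+e_{F_2}+e_{F_3})/3$. If all three of these values are below $2\theta$ and at least two are below $\theta/2$, then their sum is below $3\theta$. Consequently
$$B_\theta(F)\ \subseteq\ \bigcup_{s=1}^3B_{2\theta}(F_s)\ \cup\bigcup_{1\le s<t\le3}\big(B_{\theta/2}(F_s)\cap B_{\theta/2}(F_t)\big).\tag{1}$$

*Sets of the first type.* If $k=0$, they are empty. If $k\ge1$, the induction hypothesis gives
$$\mathcal D(B_{2\theta}(F_s))\le\tau(j+1,k-1)=\tau(j,k)/4 .\tag{2}$$

*Sets of the second type.* Fix $s<t$ and let $B=B_{\theta/2}(F_s)$. By the induction hypothesis, $\mathcal D(B)\le\min\{1,\tau(j+1,k+1)\}=\mu$. Every member of $F_t$ was chosen after the two batches for $F_s$ and $(j,k)$ were drawn, so it fits both. Markov's inequality and Lemma 3 give
$$\mathcal D(B\cap B_{\theta/2}(F_t))\le\frac2\theta\sum_{z\in B}\mathcal D(z)\,e_{F_t}(z)=\frac2\theta\cdot\frac1{|F_t|}\sum_{h\in F_t}\mathcal D(B\cap\mathrm{Err}(h))\le2^{k+1}\gamma=\frac{\tau(j,k)}{12}.\tag{3}$$

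There are three sets of each type. By (1), (2) and (3),
$$\mathcal D(B_\theta(F))\le\Big(\frac34+\frac3{12}\Big)\tau(j,k)=\tau(j,k).\qquad∎$$

**Proof of Lemma 5.** Fix an active pair $(j,k)$ and let $n=j+k$. By Definition 3,
$$\gamma=\frac{\epsilon}{384}\,2^kK_n,\qquad \mu\le\frac\epsilon4\,4^kK_{n+2},\qquad K_{n+2}=K_n^{\lambda^2}.\tag{4}$$
Thus $1/\rho\le4800\cdot2^nK_{n+2}$. Since $\lambda\le2$, we get $\log(1/\rho)\le13+n+2^{n+2}=O(2^n)$. Also $\log(1/\beta)=\log(1/\delta)+O(n+1)$. It follows that $m=O(2^nL\mu/\gamma)$.

By (4), the price of one batch is
$$m\mu^{-a}=O\Big(2^nL\,\frac{\mu^{1-a}}{\gamma}\Big)=O\Big(2^nL\,\frac{\epsilon^{1-a}\,4^kK_n^{(1-a)\lambda^2}}{\epsilon\,2^kK_n}\Big)=O\big(4^nL\,\epsilon^{-a}K_n^{-\sigma}\big).$$
At most $n+1$ active pairs have $j+k=n$, and each has at most $4\cdot3^n$ batches. Summing over $n$ proves the claim. The numbers $m$ and $\mu$ are fixed in advance, so the bound holds in every execution. ∎

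**Proof of Theorem 4.** A hypothesis of risk zero is consistent with every answer of the oracle, so FindConsistent always succeeds. By Lemma 2, the assumptions of Lemma 4 hold with probability at least $1-\delta$. In that case the list $F=\mathrm{Build}(0)$ satisfies
$$R(\mathrm{Maj}(F))\le\mathcal D(B_{1/2}(F))\le\tau(0,1)=\frac\epsilon4\,2^\lambda\le\epsilon .$$
The series in Lemma 5 converges because $\lambda>1$ and $\sigma>0$. Both numbers are chosen depending only on $a$. ∎

The next lemma supplies the confidence term of the lower bound. It uses the polynomial method, in the spirit of the bounds for small-error search of Buhrman et al. (1999).

Here and in the proof of Theorem 2, we put a $T$-query learner in the usual normal form by deferring measurements. Fixed unitaries alternate with $T$ queries, and one projective measurement is made at the end. Each query may apply $Q$, $Q^{-1}$ or the identity, according to a control register.

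**Lemma 8.** *If $|\mathcal H|\ge3$ and $\epsilon,\delta\le1/16$, every $(\epsilon,\delta)$-learner for $\mathcal H$ makes $T\ge\log(1/\delta)/(700\sqrt\epsilon)$ queries.*

**Proof.** Among three distinct classifiers, some two are not negations of each other. So there are $g_0,g_1\in\mathcal H$ that agree at a point $x_0$ and disagree at a point $x_1$. Put $|u\rangle=|x_0,g_0(x_0)\rangle$ and $|v_b\rangle=|x_1,g_b(x_1)\rangle$ for $b\in\{0,1\}$.

Fix a unitary $V$ with $V|0\rangle=|u\rangle$. For real $\varphi$, let $Q_{b,\varphi}$ be $V$ followed by the rotation through the angle $\varphi$ from $|u\rangle$ towards $|v_b\rangle$. For $\varphi\in[0,\pi/2]$, this is an oracle for a distribution realized by $g_b$ in which $x_1$ has mass $\sin^2\varphi$.

Since $Q_{0,0}=Q_{1,0}$, we can fix $b$ such that, on $Q_{b,0}$, the output disagrees with $g_b$ at $x_1$ with probability at least $1/2$. Let $p(\varphi)$ be the probability of this disagreement on $Q_{b,\varphi}$. The entries of $Q_{b,\varphi}^{\pm1}$ are trigonometric polynomials of degree at most one. Hence $p$ is a trigonometric polynomial of degree at most $2T$, and $0\le p\le1$ on $\mathbb R$. Bernstein's inequality gives $|p^{(r)}|\le(2T)^r$ for every $r\ge1$.

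Let $s=2\sqrt\epsilon\le1/2$. For $\varphi\in[s,2s]$ we have $\sin^2\varphi\ge16\epsilon/\pi^2>\epsilon$, and so $p(\varphi)\le\delta$.

Set $r=\lfloor\frac14\log(1/\delta)\rfloor\ge1$, and interpolate $p$ at the $r$ points $s+is/r$, $i\in[r]$. The absolute values at $0$ of the Lagrange basis polynomials sum to at most
$$\sum_{i=1}^r\frac{(2s)^{r-1}}{(s/r)^{r-1}(i-1)!\,(r-i)!}=\frac{4^{r-1}r^r}{r!}\le\frac{(4e)^r}{4}\le\frac{16^r}4\le\frac1{4\delta}.$$
The interpolation remainder at $0$ has absolute value at most $(2T)^r(2s)^r/r!\le(4eTs/r)^r$. Therefore
$$\frac12\le p(0)\le\frac14+\Big(\frac{4eTs}{r}\Big)^r .$$
This forces $4eTs/r\ge1/4$, that is, $T\ge r/(32e\sqrt\epsilon)$. Finally, $r\ge\frac18\log(1/\delta)$ and $256e<700$. ∎

**Proof of Theorem 1.** Run PricedLearner with the oracle of Lemma 1, so that $a=1/2$, $\lambda=4/3$ and $\sigma=1/9$. Each call uses at most as many queries as its price, and Theorem 4 gives the upper bound.

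The vote has $3^J$ members. By minimality of $J$ we have $\lambda^{J-1}<\log(16/\epsilon)$. Since $3<\lambda^4$, it follows that $3^J\le3\log^4(16/\epsilon)$.

For the converse we use Theorem 1.2 of Salmon et al. (2024), in the numbering of the arXiv version. It provides absolute constants $c,\epsilon_0,\delta_0>0$ and $d_0$ such that, whenever $d\ge d_0$, $\epsilon\le\epsilon_0$ and $\delta\le\delta_0$, every $(\epsilon,\delta)$-learner for any class of VC-dimension $d$ makes at least $cd/\sqrt\epsilon$ queries. We may assume $\epsilon_0,\delta_0\le1/16$. If $d\ge d_0$, the larger of this bound and that of Lemma 8 is $\Omega(L/\sqrt\epsilon)$. If $d<d_0$, then $L=O(\log(1/\delta))$ and Lemma 8 alone suffices. ∎

**Proof of Theorem 2.** Let $n=\lfloor1/(10\epsilon)\rfloor\ge1/(20\epsilon)$ and $X=[d]\times[n]\times\mathbb Z_{n+1}$. For $u\in\mathbb Z_{n+1}^d$, let $h_u(b,i,v)=+1$ if and only if $v=u_b$. Let $\mathcal H=\{h_u\}$.

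The $d$ points $(b,1,0)$ are shattered. Two points with the same first coordinate are not shattered, since they either always receive the same label or are never both positive. So the VC-dimension is $d$.

*The instances.* A *table* is a map $\pi:[d]\times[n]\to\mathbb Z_{n+1}$ whose rows $\pi(b,\cdot)$ are injective. Let $u_b(\pi)$ be the unique value missing from row $b$. Let $\mathcal D_\pi$ be uniform on the $dn$ examples $((b,i,\pi(b,i)),-1)$. Under $\mathcal D_\pi$,
$$R(h_u)=\frac{|\{b:u_b\ne u_b(\pi)\}|}{dn}.$$
In particular, $\mathcal D_\pi$ is realizable. Its oracle is $Q_\pi=O_\pi V$. Here the fixed unitary $V$ prepares the uniform superposition of the states $|b,i,0,-1\rangle$, and
$$O_\pi|b,i,v,y\rangle=|b,i,v+\pi(b,i),y\rangle .$$
We absorb $V$ into the fixed unitaries of the learner, so that each query applies $O_\pi$, $O_\pi^{-1}$ or the identity.

Let $q(\pi,b)$ be the probability that the output $h_u$ has $u_b\ne u_b(\pi)$. A successful output is wrong in at most a fraction $\epsilon n\le1/10$ of the rows. The learner fails with probability at most $1/10$. Hence, for each $\pi$, the average of $q(\pi,b)$ over $b$ is at most $1/5$.

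*The progress measure.* For a cell $c=(b,i)$, let $\pi^c$ be the table obtained by replacing the entry in $c$ with $u_b(\pi)$. The map $\pi\mapsto\pi^c$ is an involution, and $u_b(\pi^c)\ne u_b(\pi)$. Let $\psi_\pi^t$ be the state of the learner after $t$ queries and the fixed unitary that follows. For independent uniform $\pi$ and $c$, put
$$\Phi_t=\mathbb E\,\big|\langle\psi^t_\pi|\psi^t_{\pi^c}\rangle\big| .$$
Then $\Phi_0=1$. Note that $(\pi^c,c)$ has the same distribution as $(\pi,c)$.

Let $\Pi_c$ project onto the states whose query register contains the cell $c$. The query operators for $\pi$ and $\pi^c$ commute with $\Pi_c$ and agree on its kernel. So one query changes the inner product by at most
$$2\|\Pi_c\psi_\pi^t\|\,\|\Pi_c\psi^t_{\pi^c}\|\le\|\Pi_c\psi_\pi^t\|^2+\|\Pi_c\psi^t_{\pi^c}\|^2 .$$
The projectors $\Pi_c$ are mutually orthogonal, so each term on the right has expectation at most $1/(dn)$. Thus $\Phi_T\ge1-2T/(dn)$.

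Now let $\Lambda$ project onto the final outcomes with $u_b=u_b(\pi)$, where $b$ is the row of $c$. Then
$$\big|\langle\psi^T_\pi|\psi^T_{\pi^c}\rangle\big|\le\|(I-\Lambda)\psi^T_\pi\|+\|\Lambda\psi^T_{\pi^c}\|\le\sqrt{q(\pi,b)}+\sqrt{q(\pi^c,b)} .$$
Jensen's inequality gives $\Phi_T\le2/\sqrt5<0.9$. Therefore $T\ge dn/20\ge d/(400\epsilon)$. ∎

**Proof of Lemma 6.** The proofs of Lemmas 2 and 5 do not depend on how hypotheses are chosen, so both lemmas still apply. Let $h^*\in\mathcal G$ have risk at most $\epsilon/M$. By (4), every active pair has $\gamma\ge\epsilon/192$. Property 1 of Lemma 1 then shows that the distribution $P$ of any batch satisfies
$$P(\mathrm{Err}(h^*))\le\frac{\epsilon}{M\mu}\le\frac{\gamma}{200\mu}=\frac\rho4 .$$
If all batches are good, then $h^*$ fits all of them by (G2). A fitting member of $\mathcal G$ therefore exists at every step, and Lemma 4 applies. ∎

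**Proof of Theorem 3.** Fix $h^*\in\mathcal H$ with $R(h^*)=\mathrm{OPT}$. Let $\xi\le1/4$ be a power of two, to be chosen depending only on $\kappa$. Define $k$ by $2^{-k}=\xi/2$, and put $N=2/\xi$ and $C_\xi=1+4^kK_k/16$.

**Step 1: One scale.** Given $\mu\in(0,1]$, we construct $O_\xi(1)$ candidate classifiers with $O_\xi(L/\sqrt\mu)$ queries in the worst case. We show that if $\mu\ge\min\{1,M\cdot\mathrm{OPT}\}$, then with probability at least $1-\delta/2$ some candidate has risk at most
$$\mathrm{OPT}+76\xi\mu .\tag{5}$$
For $\mu=1$, Lemma 7 shows that it suffices to minimize the empirical risk on $O_\xi(L)$ ordinary examples.

Let $\mu<1$. The procedure below makes $O_\xi(1)$ calls to Robust and $O_\xi(1)$ uniform estimates. Each uses fresh queries and is allotted an equal share $\delta'$ of the failure probability $\delta/2$. By Lemma 7, each uniform estimate needs $O_\xi(L)$ draws. Each draw costs at most $\mu^{-1/2}$ queries, so the query bound holds.

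Let $f$ be the majority of $\mathrm{Robust}(\mathcal H,\mu,\delta')$. Put $W_0=\emptyset$ and $\mu'=\min\{1,NC_\xi\mu\}$. For $i=0,\dots,N$ do the following.

1. Using draws from $P_{W_i,\mu'}$, estimate the probabilities of all sets $W_i\cap\mathrm{Err}(h)$, $h\in\mathcal H$, to within $\xi/(50NC_\xi)$. Let $h_i$ minimize the estimate. The $i$-th candidate equals $h_i$ on $W_i$ and $f$ elsewhere.
2. Let $A_i=\mathrm{Err}(f)\setminus W_i$. Using draws from $P_{A_i,\mu}$, estimate the probabilities of all sets $A_i\setminus\mathrm{Err}(h)$, $h\in\mathcal H$, to within $\xi$. Let $\mathcal G_i$ consist of those $h$ whose estimate is at least $2\xi$.
3. If $\mathcal G_i$ is empty, put $V_i=\emptyset$. Otherwise let $F_i=\mathrm{Robust}(\mathcal G_i,\mu,\delta')$, and let $V_i\subseteq X$ be the set where at least a fraction $\xi/2$ of $F_i$ disagrees with $f$. In both cases put $W_{i+1}=W_i\cup V_i$.

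Suppose that $\mathrm{OPT}\le\mu/M$. With probability at least $1-\delta/2$, all estimates are accurate, and every call to Robust on a class containing $h^*$ satisfies the conclusion of Lemma 6. Assume this from now on. Then $\mathcal D(A_i)\le R(f)\le\mu$, and the two properties in Lemma 1 give
$$h\in\mathcal G_i\ \Rightarrow\ \mathcal D(A_i\setminus\mathrm{Err}(h))\ge\xi\mu,\qquad\quad h\notin\mathcal G_i\ \Rightarrow\ \mathcal D(A_i\setminus\mathrm{Err}(h))\le75\xi\mu .\tag{6}$$

*The uncovered mistakes shrink.* Suppose that $\mathcal G_i\neq\emptyset$. On $A_i$, a hypothesis is correct exactly when it disagrees with $f$. Averaging the first part of (6) over $F_i$ yields
$$\xi\mu\le\mathcal D(A_i\cap V_i)+\frac\xi2\,\mathcal D(A_i).$$
Hence $\mathcal D(A_{i+1})\le\mathcal D(A_i)-\xi\mu/2$. Since $\mathcal D(A_0)\le\mu$, this cannot happen $N+1$ times. So there is a first index $r\le N$ with $h^*\notin\mathcal G_r$.

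*The region stays small.* For $i<r$ we have $h^*\in\mathcal G_i$ and $V_i\subseteq\mathrm{Err}(f)\cup B_{\xi/2}(F_i)$. Lemma 6 gives $\mathcal D(V_i)\le C_\xi\mu$, and therefore $\mathcal D(W_r)\le\mu'$.

*The $r$-th candidate is accurate.* By property 2 of Lemma 1 and the choice of $h_r$,
$$\mathcal D(W_r\cap\mathrm{Err}(h_r))\le\mathcal D(W_r\cap\mathrm{Err}(h^*))+25\mu'\cdot\frac{2\xi}{50NC_\xi}\le\mathcal D(W_r\cap\mathrm{Err}(h^*))+\xi\mu .$$
Outside $W_r$ the candidate errs exactly on $A_r$. The second part of (6) gives
$$\mathcal D(A_r)\le\mathcal D(\mathrm{Err}(h^*)\setminus W_r)+75\xi\mu .$$
Adding the last two inequalities proves (5).

**Step 2: Selecting a candidate.** Run Step 1 at the scales $\mu_t=\min\{1,2^t\epsilon\}$ for $t=0,\dots,\lceil\log(1/\epsilon)\rceil$.

We estimate the risk $p$ of each candidate by amplitude estimation (Brassard et al., 2002, Theorem 12). With $O(q)$ queries, and with probability at least $8/\pi^2$, this returns $p$ up to an error of at most $2\pi\sqrt p/q+\pi^2/q^2$. Note that $2\pi\sqrt p/q\le\xi p+\pi^2/(\xi q^2)$. So for a candidate of scale $t$, a value $q=O(1/(\xi\sqrt{\mu_t}))$ gives an estimate $\hat p$ with
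$$|\hat p-p|\le\xi(p+\mu_t).$$
Take the median of $O_\xi(t+1+\log(1/\delta))$ repetitions. Then this inequality holds for all candidates of scale $t$, except with probability $\delta\,2^{-t-2}$. These failure probabilities sum to at most $\delta/2$.

Output the candidate with the smallest score $\hat p+\xi\mu_t$. When all estimates are accurate, each score lies between $(1-\xi)p$ and $(1+\xi)p+2\xi\mu_t$.

Let $\mu$ be the smallest scale that is at least $\min\{1,M\cdot\mathrm{OPT}\}$. Then $\mu\le\epsilon+2M\cdot\mathrm{OPT}$. By (5), with probability at least $1-\delta$ the output has risk at most
$$\frac{(1+\xi)(\mathrm{OPT}+76\xi\mu)+2\xi\mu}{1-\xi}\le(1+O(\xi))\,\mathrm{OPT}+O(\xi)\,\epsilon .$$
This is at most $(1+\kappa)\mathrm{OPT}+\epsilon$ once $\xi$ is small enough in terms of $\kappa$. The total number of queries is
$$\sum_tO_\xi\Big(\frac{L+t}{\sqrt{2^t\epsilon}}\Big)=O_\kappa\Big(\frac{L}{\sqrt\epsilon}\Big).\qquad∎$$
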